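# Exact template matching is NP-hard for input groups of unequal size

Claude

*Autonomous unpublished manuscript*

## Abstract

Template-based rule extraction describes a trained unit by the *n*-of-*m* expression whose weight template lies nearest to its weights. For $k$ unstructured inputs, Alexander and Mozer found that template among $O(k^2)$ candidates. They also fitted templates to grouped inputs, where each group is a 1-of-$h$ code for an attribute. We show that when the groups may differ in size, finding the nearest template is NP-hard, even with zero bias and weights in $\{-1,0,1\}$. Here, as in their examples, an expression takes at most one term from each group. Without that restriction, the problem is NP-hard for weights in $\{0,\pm1,\pm2\}$.

The obstacle is arithmetical: the nearest template can reveal whether some signed sum $\sum\pm1/h_j$ of reciprocal group sizes equals $1/2$ modulo 1. We prove that this question is NP-complete with the sizes written in unary. It can be decided in time $2^{O(k^{1/3})}$, and under the exponential time hypothesis the exponent $1/3$ is optimal. For expressions with at most one term per group, we also give an exact extraction algorithm that is polynomial when the number of distinct sizes is bounded, and a fully polynomial approximation scheme for arbitrary sizes.

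*Keywords:* Rule extraction; Weight templates; Grouped inputs; Unit fractions; Computational complexity

## 1. Rule extraction with grouped inputs

A rule extracted from a neural network is easier to trust if no other rule of its kind fits better. The method of Alexander and Mozer (1999) offers this assurance. It assigns a parameterized weight vector, or *template*, to each *n*-of-*m* expression and returns the template nearest to the trained weights. There are exponentially many expressions, but two pruning theorems reduce the search to a short list.

Those theorems concern unstructured inputs. Many networks instead receive categorical attributes, with one input for each value of each attribute. Different weight vectors then produce identical behavior, and Alexander and Mozer add parameters to their templates to absorb the differences. They present this variation for groups of equal size and remark in a footnote that the analysis extends easily to unequal sizes. Their experiments on the MONK's problems use groups of sizes 3, 3, 2, 3, 4 and 2.

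Fitting a *given* template does extend, since it remains a least-squares problem. This article asks about *choosing* the template. Can the nearest one still be found efficiently when the groups differ in size?

Unless P = NP, it cannot. The hard units are very plain. Their bias is zero, and every group has the weights

$$1\quad -1\quad 0\quad\cdots\quad 0 .$$

All of the difficulty lies in the number of zeros in each group. Equal sizes, by contrast, admit an exact polynomial algorithm, and arbitrary sizes admit approximation to any fixed relative accuracy in polynomial time.

## 2. Templates for grouped inputs

A unit has $g$ groups of inputs. Group $j$ contains $h_j\ge2$ inputs, of which one is $+1$ and the rest are $-1$. We write $k=\sum_jh_j$, and $r$ for the number of distinct sizes. A weight vector $\mathbf w$ consists of blocks $\mathbf w_1,\dots,\mathbf w_g$ and a bias. Weights are rational numbers.

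A term asserts or denies that a group has a particular value. An *n*-of-*m* expression is true when at least $n$ of its $m$ terms are true. Following the grouped examples of Alexander and Mozer, we allow at most one term per group, except in Section 3.6.2.

The coefficient vector $\mathbf u$ of an expression has $+1$ at each positive term, $-1$ at each negated term, zeros elsewhere, and bias $1+m-2n$, where $1\le n\le m$. The two constant expressions are included by allowing $m=0$ with $n\in\{0,1\}$.

Let $\mathbf v_j$ have ones throughout group $j$, zeros in the other groups, and bias $h_j-2$. Its net input is zero on every legal pattern. The template for $\mathbf u$ may therefore be shifted along each $\mathbf v_j$, as well as scaled, and its distance from the unit is

$$d(\mathbf u)=\min_{p\ge0,\;c_1,\dots,c_g}\Big\|\,p\mathbf u+\sum_jc_j\mathbf v_j-\mathbf w\Big\|^2. \tag{1}$$

The extraction problem is to find a $\mathbf u$ attaining $d^*=\min_{\mathbf u}d(\mathbf u)$.

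## 3. The search in detail

We first eliminate the shifts from Eq. (1), which exposes the role of the group sizes. We then describe the hardness result and the algorithms. Formal statements and proofs appear in Appendix A.

### 3.1. Eliminating the shifts

For any weight vector $\mathbf y$, let $\tilde{\mathbf y}_j$ be block $j$ with its average subtracted from each entry. Let $\mathbf z$ be the mean input pattern: it has entries $2/h_j-1$ in group $j$ and $1$ in the bias position. Put

$$\mu(\mathbf y)=\mathbf y\cdot\mathbf z,\qquad Z=\|\mathbf z\|^2=1+\sum_j\frac{(h_j-2)^2}{h_j}.$$

Three subspaces are mutually orthogonal: the span of the $\mathbf v_j$, the line through $\mathbf z$, and the zero-bias vectors whose blocks each sum to zero. Their dimensions are $g$, $1$ and $k-g$, so together they fill weight space. The squared distance from $\mathbf y$ to the first is thus

$$N(\mathbf y)=\sum_j\|\tilde{\mathbf y}_j\|^2+\frac{\mu(\mathbf y)^2}{Z}. \tag{2}$$

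Writing $\langle\cdot,\cdot\rangle$ for the bilinear form associated with $N$, we obtain

$$d(\mathbf u)=\min_{p\ge0}N(\mathbf w-p\mathbf u)=N(\mathbf w)-\frac{\max(0,\langle\mathbf w,\mathbf u\rangle)^2}{N(\mathbf u)}. \tag{3}$$

Let $s_j\in\{-1,0,1\}$ be the sign of the term taken from group $j$, with $0$ meaning no term. Let $m_+$ and $m_-$ count the positive and negated terms. A group that supplies a term has $\|\tilde{\mathbf u}_j\|^2=1-1/h_j$. Also,

$$\mu(\mathbf u)=1+m-2n+\sum_js_j\Big(\frac2{h_j}-1\Big)=1+2(m_--n)+2\sum_j\frac{s_j}{h_j}. \tag{4}$$

Changing $n$ moves this mean in steps of two. Its value modulo two is fixed by a signed sum of reciprocal group sizes, and this sum couples the choices made in different groups.

### 3.2. Why exact search is hard

Consider the unit of Section 1. Each group offers two equally good terms: "has its first value" and "does not have its second value." The unit has $\mu(\mathbf w)=0$, so a template pays for any nonzero mean of its own.

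Theorem 1 gives a lower bound on the distance from this unit to any template. The bound is attained exactly when signs $s_j=\pm1$ exist with

$$\sum_{j=1}^g\frac{s_j}{h_j}\in\frac12+\mathbb Z. \tag{5}$$

Resemblance to the partition problem is not enough to make Eq. (5) hard. A group of size $h$ occupies $h$ weights, so the sizes are effectively written in unary, and partition is easy for unary integers. The reciprocals, however, can have a very large common denominator. Theorem 2 uses this to encode one logical constraint modulo each of many primes.

It follows that exact extraction is NP-hard. Under the exponential time hypothesis (ETH), it cannot be done in time

$$2^{o(k^{1/3}/\log^{2/3}k)}\qquad\text{or}\qquad 2^{o(r)}k^{O(1)}.$$

Theorem 3 decides Eq. (5) in time $2^{O(k^{1/3})}$. For that equation, the first lower bound is therefore tight up to the logarithmic factor in the exponent.

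### 3.3. A simple example

Take three attributes $X$, $Y$ and $W$, with the weights of Section 1. Table 1 lists all nearest expressions for two choices of sizes. In each row, Eq. (5) has just two solutions, which are negatives of each other.

**Table 1.** Nearest expressions for two units with the same nonzero weights

| Sizes | Solution of Eq. (5) | Nearest expressions |
|---|---|---|
| 3, 4, 12 | $\frac13+\frac14-\frac1{12}$ | 2 of $(X=1,\ Y=1,\ W\ne2)$; 2 of $(X\ne2,\ Y\ne2,\ W=1)$ |
| 6, 4, 12 | $\frac16+\frac14+\frac1{12}$ | 1 of $(X=1,\ Y=1,\ W=1)$; 3 of $(X\ne2,\ Y\ne2,\ W\ne2)$ |

Giving $X$ three more values of weight zero changes both the threshold and the term chosen for $W$. The signs and magnitudes of the weights no longer determine the terms.

### 3.4. An exact algorithm

A *selection* is a choice of terms, before $n$ is chosen. Define

$$F=\sum_j\tilde{\mathbf w}_j\cdot\mathbf u_j,\qquad A=\sum_{s_j=1}\frac1{h_j},\qquad B=\sum_{s_j=-1}\frac1{h_j}.$$

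Expanding Eq. (2) gives

$$N(\mathbf w-p\mathbf u)=\sum_j\|\tilde{\mathbf w}_j\|^2-2pF+p^2(m-A-B)+\frac{(\mu(\mathbf w)-p\mu(\mathbf u))^2}{Z}. \tag{6}$$

Call $(m_+,m_-,A,B)$ the *key* of the selection. By Eq. (4), the key and $n$ determine $\mu(\mathbf u)$. Among selections with the same key, we therefore need only one with the largest $F$.

```
Given the group sizes and the weight vector,

1. Start a table containing the empty selection.
2. For j = 1 to g,
     extend each stored selection in three ways:
       take no term from group j;
       take a positive term at its largest weight;
       take a negated term at its smallest weight.
     For each key, retain one selection with the largest F.
3. For each stored selection and each admissible n,
     compute d from Eq. (3).

Return the expression with the smallest d.
```

Theorem 4 bounds the size of the table. Equal group sizes require $O(k+g^3)$ operations. The algorithm remains polynomial if $r$ is bounded, or if the least common multiple of the sizes is polynomial in $k$. It never needs more than $2^{O(\sqrt k)}$ operations.

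### 3.5. An approximation scheme

For arbitrary sizes, round each $1/h_j$ down to a multiple of $\varepsilon/(200g)$ when forming keys, and use exact values everywhere else. Theorem 5 shows that the same procedure then runs in time polynomial in the input length and $1/\varepsilon$. It returns a template at distance at most $(1+\varepsilon)d^*$. The guarantee is relative, so it remains informative when the unit is very close to a template.

### 3.6. Variations on the problem

#### 3.6.1. Other distances

The hardness result holds for every distance of the form

$$N(\mathbf y)=\sum_j\omega_j\|\tilde{\mathbf y}_j\|^2+\omega_0\,\mu(\mathbf y)^2,\qquad \omega_0,\dots,\omega_g>0. \tag{7}$$

For example, take $\omega_0=1$ and $\omega_j=4/h_j$. Then $N(\mathbf y)$ is the mean squared net input of $\mathbf y$ when the attributes are independent and uniform. Comparing net inputs instead of weights therefore does not remove the difficulty.

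#### 3.6.2. Several terms from one group

If an expression may use any subset of the inputs, the unit of Section 1 has an exact fit that takes both terms from every group. Theorem 6 restores hardness for the distance in Eq. (1) by adding groups that hold the scale $p$ near two. At that scale, one term fits each original group better than two.

## 4. Related work

### 4.1. Alexander and Mozer

Weight templates originate with McMillan (1992). The *n*-of-*m* templates, the shifts $\mathbf v_j$ and the distance in Eq. (1) are those of Alexander and Mozer (1999). They prove their candidate list optimal for unstructured inputs and give no corresponding theorem for groups. Theorem 4 supplies an optimal procedure for grouped inputs, while Theorem 2 shows that no general polynomial procedure exists unless P = NP.

### 4.2. Wojtczak

Wojtczak (2018) proved that partition and subset sum are strongly NP-complete for rational numbers, although their optimization versions admit approximation schemes. This is the closest earlier result, and we borrow its idea of assigning a prime to each constraint.

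His construction chooses both numerators and denominators. In Eq. (5), every numerator must be one. Splitting $a/q$ into $a$ copies of $1/q$ does not preserve the problem, because the copies may receive different signs. We instead obtain the required coefficients as modular inverses of small factors in the denominators. Keeping those denominators nearly quadratic yields the sharp exponent.

### 4.3. Other research

Pitt and Valiant (1988) showed that finding an *n*-of-*m* rule consistent with labeled examples is NP-hard. Our problem has no training data. Odense and d'Avila Garcez (2020) order terms by weight magnitude when searching for accurate rules, and note that this need not be optimal for dependent inputs.

The rounding in Section 3.5 follows the approach to knapsack approximation of Ibarra and Kim (1975). The removal of large primes in Theorem 3 is a familiar device in the study of Egyptian fractions (e.g., Martin, 2000).

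## 5. Conclusion and future directions

Grouping the inputs adds only linear parameters to a template, yet unequal group sizes make the exact search NP-hard. The hardness concerns small differences in distance. With at most one term per group, a nearly optimal template can always be found efficiently, and an optimal one can be found efficiently when there are few distinct sizes. The MONK's problems, for instance, have three.

One gap remains. We have determined the exponent $1/3$ for Eq. (5) under ETH, but for extraction from arbitrary weights our bounds leave it between $1/3$ and $1/2$. A general unit asks for a signed sum near a target, and divisibility arguments do not detect nearness. It is also open whether exact extraction is possible in time $f(r)$ times a fixed polynomial in the input length.

## Appendix A

We use the following published results.

- The prime number theorem, and the bound $2^{O(\sqrt t)}$ on the number of partitions of $t$ (Apostol, 1976).
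- Not-all-equal 3-SAT is NP-complete (Schaefer, 1978). It asks for an assignment under which each three-literal clause has both a true and a false literal.
- ETH states that 3-SAT on $\nu$ variables has no $2^{o(\nu)}$ algorithm. It implies that 3-SAT with $M$ clauses has no $2^{o(M)}$ algorithm (Impagliazzo, Paturi, & Zane, 2001).

The last bound also holds for not-all-equal 3-SAT. To see this, replace each clause $(a,b,c)$ by not-all-equal clauses $(a,b,y)$ and $(\bar y,c,f)$, using a fresh $y$ for each clause and one common new variable $f$.

We also need an elementary inequality. A nonconstant integer vector $\mathbf y$ of length $h$ has at least $h-1$ pairs of unequal entries, so

$$\|\tilde{\mathbf y}\|^2=\frac1h\sum_{i<l}(y_i-y_l)^2\ge1-\frac1h. \tag{8}$$

Equality holds exactly when $\mathbf y$ is a constant vector plus or minus a coordinate vector.

### A.1. Theorem 1

*Let the bias be zero and let $\mathbf w_j=(1,-1,0,\dots,0)$ for every $j$. Allow at most one term per group, and use any distance of the form (7). Put*

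$$X=\sum_{j=1}^g\omega_j,\qquad Y=\sum_{j=1}^g\omega_j(1-1/h_j).$$

*Then $d^*\ge2X-X^2/Y$, with equality if and only if Eq. (5) has a solution. When it does, the signs of every nearest template form a solution.*

**Proof.** We have $\mu(\mathbf w)=0$ and $N(\mathbf w)=2X$. Let $S$ be the set of groups used by $\mathbf u$, and let $X_S,Y_S$ be the sums above restricted to $S$. Then

$$\langle\mathbf w,\mathbf u\rangle\le X_S,\qquad N(\mathbf u)=Y_S+\omega_0\mu(\mathbf u)^2.$$

If $S$ is empty, the distance is $2X$. Otherwise Eq. (3) gives $d(\mathbf u)\ge2X-X_S^2/Y_S$.

Adding a group with coefficient $\omega$ and size $h$ strictly increases $X_S^2/Y_S$. After cross-multiplication, this claim becomes

$$(2X_S+\omega)Y_S>X_S^2(1-1/h),$$

which holds because $Y_S\ge X_S/2$.

The stated bound follows. It is attained precisely when $\mu(\mathbf u)=0$ and every group supplies either a positive term at its first value or a negated term at its second. By Eq. (4), zero mean requires

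$$n=\frac12+\sum_{s_j=1}\frac1{h_j}+\sum_{s_j=-1}\Big(1-\frac1{h_j}\Big). \tag{9}$$

This number is an integer exactly when Eq. (5) holds. It lies strictly between $1/2$ and $g+1/2$, so when integral it is an admissible threshold. ∎

### A.2. Theorem 2

*Deciding whether Eq. (5) has a solution is NP-complete when the sizes are written in unary. Under ETH, it cannot be done in time $2^{o(k^{1/3}/\log^{2/3}k)}$ or $2^{o(r)}k^{O(1)}$. Finding a nearest template for the units of Theorem 1 is NP-hard and obeys the same lower bounds.*

**Proof.** The signs are a certificate, so the problem is in NP. The last assertion follows from the others by Theorem 1: extract a template and check its signs.

Given a not-all-equal formula with $M$ clauses, we will construct sizes whose reciprocals have an *integral* signed sum exactly when the formula is satisfiable. Appending one size equal to 2 then gives Eq. (5).

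**The constraint graph.** Create a vertex for each clause and each occurrence of a variable. Join the occurrences of each variable in a path, and join each occurrence to its clause. The graph is simple, with $4M$ vertices, at most $6M$ edges and maximum degree three.

Each edge $e$ will carry a sign $x_e$. We impose two kinds of constraint.

- At an occurrence vertex, the incident signs must equal $(\sigma_e)$ or $(-\sigma_e)$. Here $\sigma_e=-1$ on the clause edge of a negated occurrence, and $\sigma_e=1$ otherwise.
- At a clause vertex, the three incident signs must sum to $\pm1$.

The first constraint transmits a common truth value along each path and passes the literal's value to its clause. The second says that the literals are not all equal. The constraints are thus satisfiable exactly when the formula is.

**The primes.** Choose an integer $P>24$, with $P=O(M\log M)$, such that $(P,2P]$ contains at least $4M+625$ primes. We assign distinct primes $q_v$ in this interval to the vertices so that

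$$\sum_{u\text{ adjacent to }v}a_u\,q_u^{-1}\not\equiv0\pmod{q_v} \tag{10}$$

for every vertex $v$ and every nonzero vector $(a_u)$ with entries in $\{-2,\dots,2\}$.

Assign the primes one at a time. Enforce each instance of Eq. (10) when the last of its vertices, meaning $v$ and the support of $(a_u)$, receives a prime. There are two cases for this last vertex.

If it is $v$, multiply the sum by the primes in the support. The resulting integer is nonzero, as is seen modulo any one of those primes. Its magnitude is at most $24P^2<P^3$. It therefore has at most two prime divisors exceeding $P$, and these are the only choices for $q_v$ that must be excluded.

If it is a neighbor $u$, failure of Eq. (10) determines at most one residue of $q_u$ modulo $q_v$. Since $q_v>P$, this excludes at most one number in $(P,2P]$.

A vertex is involved in at most 125 instances of the first kind and 375 of the second. At most 625 unused primes are excluded at each step, so the assignment succeeds in polynomial time.

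**The fractions.** Let $q$ be one of these primes. For a rational $y$ whose denominator is not divisible by $q^2$, write $[y]_q$ for the residue of $qy$ modulo $q$. This residue is additive in $y$. It vanishes exactly when $q$ does not divide the reduced denominator of $y$.

For each edge $e=uv$, include the size $q_uq_v$, whose sign will be $x_e$. At $v$, its reciprocal has residue $\alpha_e=q_u^{-1}$.

We can also supply any nonzero residue $\delta$ at $v$, with a freely chosen sign. Take $1\le c\le(q_v-1)/2$ with $c^{-1}\equiv\pm\delta\pmod{q_v}$, and include the size $cq_v$. Call this a *local fraction*. Since $c<P$, it has residue zero at every other vertex.

With each local fraction, include $b$ *padding* copies of the size $c$, where

$$0\le b<c,\qquad bq_v\equiv1\pmod c.$$

There are none if $c=1$. The padding has residue zero at every vertex, whatever its signs. Moreover,

$$\frac1{cq_v}-\frac bc\quad\text{is an integer multiple of}\quad\frac1{q_v}. \tag{11}$$

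At each occurrence vertex, use one local fraction with $\delta=\sum_e\sigma_e\alpha_e$. This is nonzero by Eq. (10). The total residue at the vertex is

$$\sum_e(x_e+t\sigma_e)\alpha_e,$$

where $t=\pm1$ is free. All coefficients are even. Dividing by two and applying Eq. (10), we see that this residue can vanish exactly when the occurrence constraint holds.

At each clause vertex, number the edges 1, 2, 3 and use three local fractions, with residues

$$\alpha_1-\alpha_3,\qquad\alpha_2-\alpha_3,\qquad\alpha_3.$$

These too are nonzero. With free signs $t_1,t_2,t_3$, the total residue is

$$(x_1+t_1)\alpha_1+(x_2+t_2)\alpha_2+(x_3-t_1-t_2+t_3)\alpha_3.$$

The coefficients are even and at most four in magnitude. By Eq. (10), the residue vanishes exactly when

$$t_1=-x_1,\qquad t_2=-x_2,\qquad x_1+x_2+x_3=-t_3.$$

Such signs exist exactly when the clause constraint holds.

**Correctness.** If the whole signed sum is an integer, all vertex residues vanish, so the formula is satisfiable.

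Conversely, a satisfying assignment gives edge signs and local signs for which all vertex residues vanish. Give each padding fraction the sign opposite to its local fraction. By Eq. (11), the denominator of the whole sum divides $\prod_vq_v$. None of these primes divides it, so the sum is an integer.

**Size.** There are at most $6M$ edge sizes, each at most $4P^2$. There are $6M$ local sizes, each at most $2P^2$ and each accompanied by padding of total size less than $P^2$. Hence

$$k=O(M^3\log^2M),\qquad r=O(M).$$

This proves NP-hardness. Either running time in the statement would solve not-all-equal 3-SAT in time $2^{o(M)}$. ∎

### A.3. Theorem 3

*Whether Eq. (5) has a solution can be decided in time $2^{O(k^{1/3})}$.*

**Proof.** At most $k^{1/3}$ sizes exceed $k^{2/3}$. Try every choice of their signs, and treat each choice as follows.

Call a prime *large* if it exceeds $k^{1/3}$. Each remaining size has at most one large prime factor, counted with multiplicity. Let $L$ be the product, over all other primes, of their highest powers not exceeding $k^{2/3}$. There are $O(k^{1/3}/\log k)$ such primes, so $L=2^{O(k^{1/3})}$. Each remaining size divides $L$ or $qL$ for one large prime $q$.

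Maintain the set of reachable sums modulo 1, starting from the sum of the fractions whose signs were fixed. Process the remaining fractions in batches according to their large prime, leaving those without one until last. After the batch for $q$, discard every sum whose reduced denominator is divisible by $q$. No later fraction can remove that factor, and the target $1/2$ does not contain it when $k\ge8$. Smaller instances are solved directly.

Consider the difference of two surviving sums. Its denominator divides $L$ times the product of the large primes already processed, but it contains none of those primes. It therefore divides $L$. At most $L$ sums survive between batches, and at most $qL$ are present during the batch for $q$.

Finally, check whether $1/2$ is reachable. The total time is $2^{k^{1/3}}Lk^{O(1)}=2^{O(k^{1/3})}$. ∎

### A.4. Theorem 4

*Allow at most one term per group and use the distance in Eq. (1). The algorithm of Section 3.4 finds a nearest template in $O(k+gT)$ arithmetic and table operations, where*

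$$T\le\min\big\{(g+1)^{2r},\ (g+1)^4\Lambda^2,\ 2^{O(\sqrt k)}\big\}$$

*and $\Lambda$ is the least common multiple of the sizes. All numbers have bit length polynomial in the input length.*

**Proof.** Once the sign of a term is fixed, its position affects only $F$. The best position is the largest weight for a positive term and the smallest for a negated term.

Both the key and $F$ are additive over groups. By induction on $j$, the table holds a selection of maximum $F$ for each key attainable from the first $j$ groups. By Eqs. (4) and (6), that selection is at least as good as any other with its key, for every $n$ and every $p\ge0$. The output is therefore optimal.

Let $T$ be the number of attainable keys. After $O(k)$ preprocessing, each of the $g$ stages takes $O(T)$ operations, and the final scan takes $O(gT)$.

If $g_h$ groups have size $h$, a key is determined by how many of them supply positive and negated terms. Thus

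$$T\le\prod_h(g_h+1)^2\le(g+1)^{2r}.$$

The product $\prod_h(g_h+1)$ counts the submultisets of the sizes. These are distinct partitions of integers at most $k$, so the product is $2^{O(\sqrt k)}$.

Finally, $A$ and $B$ are multiples of $1/\Lambda$ in $[0,g/2]$, which gives $T\le(g+1)^4\Lambda^2$. The bit bound follows from $\log\Lambda\le k$ and Eqs. (3) and (6). ∎

### A.5. Theorem 5

*Under the assumptions of Theorem 4, let $0<\varepsilon\le1$. The rounded algorithm of Section 3.5 returns a template at distance at most $(1+\varepsilon)d^*$, using $O(k+g^7/\varepsilon^2)$ operations on numbers of polynomial bit length.*

**Proof.** Each rounded sum has $O(g^2/\varepsilon)$ possible values. There are thus $O(g^6/\varepsilon^2)$ keys, giving the operation count.

Put $\tau=\varepsilon/200$. Let $\mathbf u$ be an optimal template, with optimal scale $p$. The final table contains a selection with the same rounded key and with $F'\ge F$. Give it the same threshold, and call the result $\mathbf u'$. The two selections have the same $m_+$ and $m_-$, and

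$$|A'-A|\le\tau,\qquad|B'-B|\le\tau,\qquad|\mu(\mathbf u')-\mu(\mathbf u)|\le4\tau.$$

We have $Z\ge1$ and $|\mu(\mathbf w)-p\mu(\mathbf u)|\le\sqrt{Zd^*}$. Eq. (6) therefore gives

$$N(\mathbf w-p\mathbf u')\le d^*+2\tau p^2+8\tau p\sqrt{d^*}+16\tau^2p^2. \tag{12}$$

If $p^2\le32d^*$, the excess over $d^*$ is at most

$$(64+8\sqrt{32}+512\tau)\,\tau d^*\le\varepsilon d^*,$$

as required.

If $p^2>32d^*$, both $d^*$ and the right side of Eq. (12) are less than $p^2/16$. The triangle inequality gives $\|\tilde{\mathbf u}_j-\tilde{\mathbf u}'_j\|<1/2$ in every group. By Eq. (8), each block difference $\mathbf u_j-\mathbf u'_j$ must be constant.

Such a difference has at most two nonzero entries, so it is zero whenever $h_j\ge3$. Since $m_+$ and $m_-$ agree, the groups of size two also supply the same numbers of positive and negated terms in both selections. Hence $A'=A$ and $B'=B$. Eq. (6) now gives $d(\mathbf u')\le d^*$. ∎

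### A.6. Theorem 6

*If expressions may take any number of terms from a group, minimizing Eq. (1) is NP-hard for zero bias and weights in $\{0,\pm1,\pm2\}$.*

**Proof.** Start with the $g$ groups of Theorem 1, and let $H$ be their largest size. Append $a=gH^2+1$ *anchor* groups, each with weights $(2,0,-2)$. We still have $\mu(\mathbf w)=0$, so

$$N(\mathbf w-p\mathbf u)=C(\mathbf u,p)+\frac{p^2\mu(\mathbf u)^2}Z,\qquad C(\mathbf u,p)=\sum_j\|\mathbf w_j-p\tilde{\mathbf u}_j\|^2.$$

We first find the minimizers of $C$.

An anchor contributes $2(p-2)^2$ if its block is $(1,0,-1)$. Every other block in $\{-1,0,1\}^3$, after centering, is zero or makes an angle of at least $30^\circ$ with $(2,0,-2)$. It therefore contributes at least $8\sin^2 30^\circ=2$.

If $|p-2|\ge1/H$, the anchors contribute at least $2a/H^2>2g$. At $p=2$, exact anchors and empty original groups give $C=2g$. Every minimizer consequently has $|p-2|<1/H$, and its anchor blocks are $(1,0,-1)$.

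Now consider an original group of size $h$, and put $f=u_{j1}-u_{j2}$. It contributes $2-2pf+p^2\|\tilde{\mathbf u}_j\|^2$, which is at least

$$\begin{cases}2,&f\le0,\\ 2-2p+p^2(1-1/h),&f=1,\\ 2-4p+2p^2,&f=2.\end{cases}$$

The middle value is strictly smallest for $2h/(h+1)<p<2h/(h-1)$, a range that contains $|p-2|<1/H$. By Eq. (8), it is attained exactly when $\mathbf u_j$ differs by a constant vector from $(1,0,\dots,0)$ or $(0,-1,0,\dots,0)$. Put $s_j=1$ or $s_j=-1$ accordingly.

All these choices give the same value of $C$ at each $p$. Their common minimum over $p$ is an explicitly computable number $C_0$. Thus $d^*\ge C_0$, with equality exactly when one of these templates has zero mean.

The number of terms has the same parity as the sum of their coefficients. The anchor coefficients sum to zero, and those of original group $j$ sum to $s_j$ modulo $h_j$. Computing the mean as in Eq. (4) gives

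$$\mu(\mathbf u)\equiv1+2\sum_{j=1}^g\frac{s_j}{h_j}\pmod2.$$

Zero mean therefore implies Eq. (5). Conversely, given a solution of Eq. (5), take the corresponding single term from each original group and both terms from each anchor. Add $a$ to the threshold in Eq. (9). The resulting threshold is admissible, and the mean is zero.

Hence $d^*=C_0$ exactly when Eq. (5) is solvable, and Theorem 2 completes the proof. ∎
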